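# A Single-Recursion Proof for Linear Approximate Value Iteration with Limited Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sample complexity theorem of Zanette, Lazaric, Kochenderfer and Brunskill for LAVIER, a value iteration algorithm that interpolates Q-values from a set of anchor points. The original analysis propagates value errors through the horizon and then converts them into a policy guarantee by a second induction. We show that one scalar potential does both jobs. The proof consists of a one-step inequality for this potential and Hoeffding's inequality. We also show that the sample size in the original statement is slightly too small: a one-step example violates it. Doubling it suffices under the original hypotheses. Under the normalization that the original proof uses, the printed constant is valid for every horizon $H\ge2$.

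## 1 Introduction

Value iteration with linear features can diverge even when the optimal action-value function is linear, because each fit may magnify the errors of the previous one [TV96]. Zanette et al. [Zan+19] limit this effect by writing every feature vector as a combination of anchor features, with weights of $\ell_1$-norm at most $C$. Their main theorem states that, with $K$ anchors per timestep and $\overline C>C^H$, a budget of

$$KH^5\overline C^2\ln(2KH/\delta)/\overline\epsilon^2 \tag{1}$$

samples yields, with probability $1-\delta$, a policy that loses at most $\overline\epsilon+4H^2\overline C\epsilon^{app}$. Here $\epsilon^{app}$ is the error of the best linear fit to $Q^\star$. Nothing is assumed about the inherent Bellman error.

Their proof passes through five intermediate results: a bound for an auxiliary exact interpolator, a three-term decomposition of the prediction error, an induction for the value error, a simulation lemma proved by another induction, and a conversion from values to policies.

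In this paper we replace that chain with one lemma. When the algorithm has processed timestep $t$, it still has $t-1$ decision rules to choose, and its current value error can mislead each of them. We charge for all of these mistakes in advance, through the potential

$$\text{policy loss so far}\;+\;2(t-1)\times\text{current value error}.$$

This quantity is zero when the algorithm starts and equals the policy loss when it stops. Each iteration multiplies it by at most $C$, up to the new error of that iteration. Hence we never solve for the value error, and we take no expectation over trajectories.

One numerical constant has to change, because the statement with budget (1) is false (Section 4). We prove it with twice that budget, keeping the hypotheses, the conclusion and the dependence on every parameter. The original argument, once its use of Hoeffding's inequality is corrected, needs eight times the budget.

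## 2 Preliminaries

We work in the setting of [Zan+19]. An MDP has state space $\mathcal S$, discrete action space $\mathcal A$ and horizon $H$. A generative model, queried at $x=(s,a)$, returns a reward $R$ with mean $r(x)$ and a next state $s'\sim p(x)$. Distinct queries are independent, but the reward and next state of one query need not be. For a deterministic policy $\pi$, the Bellman equations are

$$Q_t^\star(x)=r(x)+\mathbb E_{s'\sim p(x)}V^\star_{t+1}(s'),\qquad V_t^\star(s)=\max_aQ^\star_t(s,a),$$

$$V_t^\pi(s)=r(s,\pi_t(s))+\mathbb E_{s'\sim p(s,\pi_t(s))}V^\pi_{t+1}(s'),$$

and all value functions vanish at timestep $H+1$. As in [Zan+19], we assume $R\in[0,1]$ and $V_t^\star\in[0,1]$. We use the usual conventions that functions are measurable and that maxima over actions are attained.

Each timestep has a feature map $\phi_t:\mathcal S\times\mathcal A\to\mathbb R^d$, with approximation error

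$$\epsilon_t^{app}=\min_w\|w^\top\phi_t-Q_t^\star\|_\infty .$$

It also has fixed anchors $x_{t,1},\dots,x_{t,K_t}$ whose features span $\mathbb R^d$. We write $N=\sum_tK_t$.

## 3 LAVIER and Its Potential

For each $x$, LAVIER selects a weight vector $\theta_t(x)$ of least $\ell_1$-norm subject to

$$\phi_t(x)=\sum_i\theta_{t,i}(x)\,\phi_t(x_{t,i}). \tag{2}$$

The weights may be negative. The amplification factor is $C_t=\sup_x\|\theta_t(x)\|_1$. Taking norms in (2) at the anchor with the longest feature vector shows that $C_t\ge1$.

The algorithm starts from $\widehat Q_{H+1}=0$ and writes $\widehat V_t(s)=\max_a\widehat Q_t(s,a)$. For $t=H,\dots,1$, it draws $n$ samples $(R_{t,i}^{j},s_{t,i}^{j})$ at each anchor and sets

$$y_{t,i}=\frac1n\sum_{j=1}^n\Big(R_{t,i}^j+\widehat V_{t+1}(s_{t,i}^j)\Big),\qquad \widehat Q_t(x)=\sum_i\theta_{t,i}(x)\,y_{t,i}. \tag{3}$$

It returns the greedy policy $\widehat\pi_t(s)\in\arg\max_a\widehat Q_t(s,a)$, having used $n_{tot}=Nn$ samples.

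### 3.1 One Iteration

Define the policy loss, the value error and the potential by

$$\ell_t=\|V_t^\star-V_t^{\widehat\pi}\|_\infty,\qquad e_t=\|\widehat Q_t-Q_t^\star\|_\infty,\qquad \Psi_t=\ell_t+2(t-1)e_t .$$

We call $R_{t,i}^j+V^\star_{t+1}(s_{t,i}^j)$ the *ideal targets*. Their sampling error is

$$\xi_{t,i}=\frac1n\sum_{j=1}^n\Big(R_{t,i}^j+V^\star_{t+1}(s_{t,i}^j)\Big)-Q_t^\star(x_{t,i}),\qquad \eta_t=\max_i|\xi_{t,i}|.$$

**Lemma 1** (Growth of the Potential). *If $C_t\le C$ and $\epsilon_t^{app}\le\epsilon^{app}$, then for every outcome of the samples,*

$$\Psi_t\le C\Big(\Psi_{t+1}+2t\,(\eta_t+2\epsilon^{app})\Big). \tag{4}$$

The factor $t$ counts the decision rules that an error made at timestep $t$ can affect. The factor $2$ appears because a greedy choice can both overrate a poor action and underrate the best one. The proof is in Appendix B.

### 3.2 Sample Complexity

Given $\delta\in(0,1)$, $\overline\epsilon>0$ and $\overline C\ge C^H$, let

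$$L=\ln(2N/\delta),\qquad n_0=H^4\overline C^2L/\overline\epsilon^2 .$$

Algorithm 1 of [Zan+19] takes $n=\lceil n_0\rceil$. With $K$ anchors per timestep, $Nn_0$ is exactly (1).

**Theorem 1.** *Suppose that $C_t\le C$ and $\epsilon^{app}_t\le\epsilon^{app}$ for all $t$, and that $n\ge2n_0$. With probability at least $1-\delta$, simultaneously for all starting states $s_0$,*

$$V_1^\star(s_0)-V_1^{\widehat\pi}(s_0)\;\le\;\overline\epsilon+2H(H+1)\overline C\epsilon^{app}\;\le\;\overline\epsilon+4H^2\overline C\epsilon^{app}. \tag{5}$$

*If the ideal targets lie in $[0,1]$ and $H\ge3$, then $n\ge n_0$ suffices.*

The proof, in Appendix C, sums (4) over $t$. When $C\le1+1/H$ one can take $\overline C=e$, which recovers the polynomial sample complexity $\widetilde O(KH^5/\overline\epsilon^2)$.

## 4 The Constant in the Sample Size

Two constants are lost in the original proof. Equation (19) of [Zan+19] applies Hoeffding's inequality as if the ideal targets were in $[0,1]$. This holds when the total reward along every trajectory is at most one, as in [JA18], but the stated hypotheses only give $[0,2]$. Equation (20) then solves for the sample size with a $4$ in the denominator where a $2$ is needed. After correction, that argument requires $n\ge8n_0$ under the stated hypotheses, and $n\ge2n_0$ for targets in $[0,1]$.

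For targets in $[0,1]$, Theorem 1 recovers the printed constant when $H\ge3$. The next result settles the two remaining horizons. It is not used in the proof of Theorem 1.

**Proposition 1.** *Consider instances whose ideal targets lie in $[0,1]$, with $n=\lceil n_0\rceil$ and a fixed starting state $s_0$.*

1. *There is an instance with $H=1$, $K=2$, $C=1<\overline C$ and $\epsilon^{app}=0$ in which (5) fails with probability greater than $\delta$.*
2. *For $H=2$, inequality (5) holds with probability at least $1-\delta$.*

The first part meets every hypothesis of [Zan+19, Theorem 1], so that statement cannot be proved without some correction. The correction does not affect the paper's conclusions about rates.

## 5 Conclusion

**Related work.** The algorithm and the theorem are due to Zanette et al. [Zan+19]. From their proof we keep the device of measuring sampling error against the deterministic function $V^\star_{t+1}$, which also appears in [Sha+20, Lemma 10]. Controlling value iteration through the $\ell_1$-norm of weights on representative states goes back to Tsitsiklis and Van Roy [TV96]. Gordon [Gor95] treats the related case of averagers.

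The two elementary estimates inside Lemma 1 are also known, and we derive both in full. Subtracting the best linear fit before interpolating is the argument of Lebesgue's lemma in approximation theory. Lattimore, Szepesvári and Weisz [LSW20, Proposition 4.5] use it for least squares, treating noise and misspecification together as we do. The cost of a greedy choice is the estimate behind the bound of Singh and Yee [SY94]. Assembling these tools in the usual way still leaves two recursions, one for values and one for the policy. Our contribution is the potential that merges them, in the style of amortized analysis [Tar85], together with the corrected constant.

Later guarantees under similar assumptions concern different algorithms, including least-squares value iteration on an optimal design [WAS21] and linear programming on core states [SS20]. We know of no other proof of the LAVIER theorem itself.

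**Future work.** The best universal multiplier of $n_0$ lies between $5/4$ (Appendix D) and $2$. We have not determined whether the multiplier $1$ suffices when $H\ge2$ and the ideal targets range over $[0,2]$. In that case our proof with $n\ge n_0$ gives (5) with $\sqrt2\,\overline\epsilon$ in place of $\overline\epsilon$.

## A Technical Tools

The proof of Theorem 1 uses one outside result.

**Proposition 2** (Hoeffding's Inequality [Hoe63]). *Let $Z$ be a sum of independent mean-zero random variables that lie in intervals of lengths $c_1,\dots,c_m$. For every $L>0$,*

$$\mathbb P\Big(Z>\sqrt{\tfrac L2\textstyle\sum_kc_k^2}\Big)\le e^{-L}.$$

In the remaining appendices we abbreviate $\epsilon=\epsilon^{app}$ and $\eta=\sqrt{L/(2n)}$.

## B Proof of Lemma 1

*Proof.* Let $f=w^\top\phi_t$ satisfy $\|f-Q_t^\star\|_\infty\le\epsilon$. Maximizing over actions does not increase a uniform error, so $\|\widehat V_u-V_u^\star\|_\infty\le e_u$ for every $u$. By (3), therefore,

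$$|y_{t,i}-f(x_{t,i})-\xi_{t,i}|\le e_{t+1}+\epsilon. \tag{6}$$

By (2), $f(x)=\sum_i\theta_{t,i}(x)f(x_{t,i})$. Since $C\ge1$, it follows that

$$e_t\le\epsilon+\sup_x\Big|\sum_i\theta_{t,i}(x)\big(y_{t,i}-f(x_{t,i})\big)\Big|\le C(e_{t+1}+\eta_t+2\epsilon). \tag{7}$$

At any state $s$, the action $a=\widehat\pi_t(s)$ satisfies $\widehat V_t(s)=\widehat Q_t(s,a)$. The Bellman equations then give

$$(V_t^\star-V_t^{\widehat\pi})(s)=(V_t^\star-\widehat V_t)(s)+(\widehat Q_t-Q_t^\star)(s,a)+\mathbb E_{s'\sim p(s,a)}(V_{t+1}^\star-V_{t+1}^{\widehat\pi})(s'). \tag{8}$$

The left side is nonnegative, so $\ell_t\le2e_t+\ell_{t+1}$. Adding $2(t-1)e_t$ and using (7) and $C\ge1$,

$$\Psi_t\le\ell_{t+1}+2t\,e_t\le C\Big(\underbrace{\ell_{t+1}+2t\,e_{t+1}}_{\Psi_{t+1}}+2t(\eta_t+2\epsilon)\Big).\qquad\square$$

## C Proof of Theorem 1

*Proof.* Multiply (4) by $C^{t-1}$ and sum over $t$. Since $\Psi_1=\ell_1$, $\Psi_{H+1}=0$ and $C^t\le\overline C$,

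$$\ell_1\le2\overline C\sum_{t=1}^Ht\,\eta_t+2H(H+1)\overline C\epsilon. \tag{9}$$

The ideal targets at $x_{t,i}$ are i.i.d. with mean $Q_t^\star(x_{t,i})$. They lie in $[0,b_t]$, where $b_t=2$ for $t<H$ and $b_H=1$. Apply Proposition 2 to the $2N$ variables $\pm\xi_{t,i}$. With probability at least $1-2Ne^{-L}=1-\delta$, we have $\eta_t\le b_t\eta$ for all $t$.

Now $\sum_ttb_t=H(H-1)+H=H^2$. So the first term of (9) is at most

$$2\overline CH^2\eta=\overline\epsilon\sqrt{2n_0/n}\le\overline\epsilon .$$

If the ideal targets lie in $[0,1]$, take every $b_t=1$. The first term is then at most $\overline CH(H+1)\eta=\overline\epsilon\,(1+1/H)\sqrt{n_0/(2n)}$. This is at most $\overline\epsilon$ when $n\ge n_0$ and $H\ge3$, because $4/3<\sqrt2$. $\square$

## D Proof of Proposition 1

*Proof of part 1.* Take $H=1$, two states $s_0,u$ and two actions $a,b$, with the data below. For a continuous state space, let every state other than $s_0$ be a copy of $u$.

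| pair | feature | reward |
|---|---|---|
| $(u,a)$ and $(u,b)$ | $(1,0)$ | $1$ |
| $(s_0,a)$ | $(0,1)$ | Bernoulli$(1/2)$ |
| $(s_0,b)$ | $(1/3,-2/3)$ | $0$ |

The vector $w=(1,1/2)$ represents $Q_1^\star$ exactly, so $\epsilon^{app}=0$. With anchors $(u,a)$ and $(s_0,a)$, the weights equal the features, so $C=1$.

Let $\widehat q$ be the empirical mean reward at $(s_0,a)$. The estimates at $s_0$ are $\widehat q$ for action $a$ and $(1-2\widehat q)/3$ for action $b$. Whenever $\widehat q<1/5$, the algorithm chooses $b$ and loses $1/2$.

Set $\overline\epsilon=0.499$, $\overline C=1.01$ and $\delta=10^{-10}$. Then $n_0=100.01\ldots$ and $n=101$. The loss exceeds $\overline\epsilon$ with probability at least

$$\mathbb P\Big(\widehat q=\frac{20}{101}\Big)=\binom{101}{20}2^{-101}>2.6\times10^{-10}>\delta.\qquad\square$$

The same instance rules out $n=\lceil cn_0\rceil$ for every $0<c\le5/4$. By Stirling's formula, $\mathbb P(\widehat q<1/5)=e^{-(D+o(1))n}$, where $D=\frac15\ln\frac25+\frac45\ln\frac85<0.193$. As $\delta\to0$, this probability is $\delta^{\kappa+o(1)}$ with $\kappa=cD\overline C^2/\overline\epsilon^2<0.99$. It therefore eventually exceeds $\delta$.

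*Proof of part 2.* Let $x^\star$ be an optimal pair at $s_0$, and let $\xi_1=(\xi_{1,i})_i$. By (2) and (6), $(\widehat Q_1-Q_1^\star)(x)$ is within $C(e_2+2\epsilon)$ of $\theta_1(x)^\top\xi_1$ for every $x$. Insert this in (8), using

$$(V_1^\star-\widehat V_1)(s_0)\le(Q_1^\star-\widehat Q_1)(x^\star),\qquad \ell_2\le2e_2,\qquad e_2\le C(\eta_2+2\epsilon).$$

This gives

$$V_1^\star(s_0)-V_1^{\widehat\pi}(s_0)\le C\eta_1+\big(4C^2\eta_2-\theta_1(x^\star)^\top\xi_1\big)+12C^2\epsilon .$$

The term in parentheses is the maximum of the $2K_2$ variables $\pm4C^2\xi_{2,i}-\theta_1(x^\star)^\top\xi_1$. Each is a sum of independent mean-zero terms whose squared interval lengths total at most $17C^4/n$.

Apply Proposition 2 to these variables and to the $2K_1$ variables $\pm\xi_{1,i}$. With probability at least $1-\delta$, the first two terms add up to at most

$$(1+\sqrt{17})\,C^2\eta\le\frac{1+\sqrt{17}}{4\sqrt2}\,\overline\epsilon<\overline\epsilon .$$

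Since $2H(H+1)=12$ and $C^2\le\overline C$, inequality (5) follows. $\square$
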